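# Accuracy Limits of Massively Parallel k-Median Clustering for Well-Separated Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Euclidean $k$-median in the Massively Parallel Computation (MPC) model when the optimal clusters are far apart. For $\alpha$-perturbation resilient inputs with $\alpha>6.1$, Cohen-Addad, Mirrokni and Zhong (2022) solve $k$-means exactly in $O(1)$ rounds, by an argument that needs only $\alpha$-center proximity. For $k$-median they obtain a $(1+\varepsilon)$-approximation with $\varepsilon\ge n^{-o(1)}$. We determine how far $\varepsilon$ can be lowered when the dimension, the integer coordinates and the total space are polynomial in $n$.

Under center proximity, accuracy $\varepsilon=n^{-\ell}$ is achievable in $O(1+\log \ell)$ rounds with memory $O(kn^\delta)$ per machine, for $\ell\le n^{\delta/2}$. Assuming the 1-vs-2-cycle conjecture, this is optimal for $\delta\le1/8$, even for $k=3$ and $\alpha=n/3$. The same lower bound holds for finding the *centers* of an $(n/3)$-perturbation resilient input. Without any conjecture, exact 3-median under $(n/3)$-center proximity is P-hard and PosSLP-hard.

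The lower bounds come from one example: the geometric median of vectors in $\{-1,0,1\}^d$ can evaluate an arbitrary arithmetic circuit.

## 1. Introduction

In $k$-means and $k$-median clustering, we choose $k$ centers to minimize the sum of squared distances, respectively distances, from the data points to their nearest centers. For large data sets these problems are studied in the MPC model, where the main cost is the number of rounds. On general Euclidean inputs, constant-factor approximations were obtained in $O(\log\log n\cdot\log\log\log n)$ rounds by Cohen-Addad et al. (2026), and then in $O(1)$ rounds by Czumaj et al. (2026).

Much better accuracy is possible on structured inputs. Two common assumptions are perturbation resilience (Bilu & Linial, 2012) and center proximity (Awasthi et al., 2012). Cohen-Addad, Mirrokni and Zhong (2022), henceforth CMZ, build a tree containing the optimal clusters and prune it by dynamic programming. This solves $k$-means exactly in $O(1)$ rounds with memory $O(kn^\delta)$ per machine. Their proof (Theorem 4.7 there) uses resilience only through center proximity.

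For $k$-median, CMZ stop at $\varepsilon\ge n^{-o(1)}$ (Theorem D.2 there). They attribute the difference to the geometric median, or Fermat–Weber point, for which no exact polynomial-time algorithm is known. This point is generally not expressible by radicals (Bajaj, 1988). It can be approximated in polynomial time (Chandrasekaran & Tamir, 1990), and indeed in time $O(nd\log^3(n/\varepsilon))$ (Cohen et al., 2016).

None of these facts gives a round lower bound, because MPC machines have unlimited local computing power. Nor does the appearance of sums of square roots in the objective: such sums can be evaluated to polynomially many bits in $O(1)$ rounds. The known hardness results for stable clustering concern small $\alpha$ (Awasthi et al., 2012; Ben-David & Reyzin, 2014; Friggstad et al., 2019). To our knowledge, no super-constant round lower bound was known for Euclidean inputs with large $\alpha$.

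### 1.1. Our Results and Techniques

We show that the gap between the two objectives is inherent, and we measure it.

Our construction gives each gate of an arithmetic circuit one coordinate. Each product in the circuit becomes four points forming a regular tetrahedron. These points are balanced, so their median is the origin. One extra point moves the median slightly, and the displacement travels through the tetrahedra until its coordinates are scaled copies of the gate values.

There are three sources of error: every distance depends on every coordinate, square roots create higher-order terms, and each gate pulls back on its own inputs. Since all tetrahedron points have the same norm, the first effect reduces to one common scalar. We suppress the other two by repeated squaring. Encoding circuit values at doubly exponentially small scales is familiar from hardness proofs for semidefinite programs and recursive Markov chains (Tarasov & Vyalyi, 2008; Etessami & Yannakakis, 2009). Here the encoding must work with no constraints and only a sum of distances.

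For the matching algorithm, we locate the median to inverse-polynomial accuracy by sampling, and then double the precision every $O(1)$ rounds. The first step uses the observation of Cohen et al. (2016) that the objective has at most one flat direction, and variance reduction in the spirit of Johnson & Zhang (2013). The second uses the variant of Newton's method due to Ulm (1967).

Call a set of $n$ points in $\mathbb Z^d$ *standard* if $d$ and the absolute values of all coordinates are $n^{O(1)}$.

**Theorem 1.1 (Exact k-median).** *Finding the optimal 3-median partition of a standard set with $(n/3)$-center proximity is PosSLP-hard and P-hard. If a fully scalable algorithm solves it in $r(n)$ rounds with polynomial total space, then every language in P has such an algorithm with $r(\mathrm{poly}(N))+O(1)$ rounds on inputs of length $N$.*

**Theorem 1.2 (Lower bound).** *Assume Conjecture 2.2. Let $\ell=\ell(n)\to\infty$ with $\ell\le n^{1/10}$. No algorithm with local memory $O(n^{1/8})$ and polynomial total space solves either task below with probability $2/3$ in $o(\log\ell)$ rounds.*

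1. *Output a $(1+n^{-\ell})$-approximate 3-median partition of a standard set with $(n/3)$-center proximity.*
2. *Output $(1+n^{-\ell})$-approximate 2-median centers of a standard set that is $(n/3)$-perturbation resilient and has $(n/3)$-center proximity.*

**Theorem 1.3 (Upper bound).** *Let $\alpha>6.1$, let $\delta\in(0,1)$ be a constant, and let $1\le\ell\le n^{\delta/2}$. For a standard set with $\alpha$-center proximity, a $(1+n^{-\ell})$-approximate $k$-median partition and centers can be found with probability $1-1/\mathrm{poly}(n)$ in $O(1+\log\ell)$ rounds. The local memory is $O(kn^\delta)$ and the total space is polynomial.*

Under the conjecture, constant rounds therefore reach every inverse-polynomial accuracy and no accuracy $n^{-\omega(1)}$. We also classify the offline obstacle that CMZ point to.

**Theorem 1.4 (Fermat–Weber costs).** *Deciding whether one finite subset of $\mathbb Z^d$ has smaller 1-median cost than another, with $d$ part of the input, is polynomial-time Turing equivalent to PosSLP. Hardness holds for vectors in $\{-1,0,1\}^d$ with at most three nonzero entries.*

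We note three limits of these results. The hard inputs have dimension up to $n$. Theorem 1.3 uses more total space than CMZ, and its local memory grows with $k$, as in their exact algorithm. Under perturbation resilience, our lower bound concerns the centers and not the partition alone.

## 2. Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a finite set $A$, let $f_A(x)=\sum_{p\in A}|x-p|$ and $\mathrm{med}(A)=\min_x f_A(x)$. A minimizer is a *median*. It is unique unless $A$ is collinear. A partition into at most $k$ clusters $C_i$ costs $\sum_i\mathrm{med}(C_i)$. A set of centers costs the sum of the distances from each point to its nearest center.

**Definition 2.1.** A set has *$\alpha$-center proximity* if some optimal partition, with medians $z_i$, satisfies $\alpha|p-z_i|<|p-z_j|$ for all $p\in C_i$ and $j\ne i$. It is *$\alpha$-perturbation resilient* if all Euclidean point sets obtained by multiplying its pairwise distances by factors in $[1,\alpha]$ have the same unique optimal partition.

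*PosSLP* asks whether the integer computed from $1$ by a given straight-line program over $+,-,\times$ is positive. A PosSLP oracle simulates polynomially many exact arithmetic operations and comparisons on rationals in polynomial time (Allender et al., 2009).

**The MPC model.** In each round, a machine computes arbitrarily on its local memory of $s$ words, then sends and receives $O(s)$ words. A word has $O(\log n)$ bits. An algorithm is *fully scalable* if it works with $s=n^\delta$ for every constant $\delta>0$. Sorting, broadcasting and prefix sums take $O(1)$ rounds (Goodrich et al., 2011). Hence so do weighted sampling and, with polynomial total space, matrix multiplication.

**Conjecture 2.2 (1-vs-2 cycles; see Nanongkai & Scquizzato, 2020).** For every constant $c<1$, no algorithm with local memory $O(N^c)$ and polynomial total space distinguishes one $N$-cycle from two $N/2$-cycles with probability $2/3$ in $o(\log N)$ rounds.

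An assumption is to be expected here: an unconditional super-constant lower bound for a problem in P would separate P from $\mathrm{NC}^1$ (Roughgarden et al., 2018).

## 3. Offline Construction of Hard Point Sets

In this section we turn circuits into clustering instances. Omitted proofs appear in Appendix A.

### 3.1. Structural Properties

If $x^*$ is a median of $A$, there are vectors $u_p$ with $|u_p|\le1$ and $\sum_pu_p=0$, such that $u_p=(x^*-p)/|x^*-p|$ whenever $p\neq x^*$.

**Lemma 3.1 (Growth).** *If $R_p>0$ and $R_p\ge|x^*+y-p|$ for all $p\in A$, then*
$$f_A(x^*+y)-f_A(x^*)\ \ge\ \sum_{p\in A}\frac{|y|^2-\langle u_p,y\rangle^2}{2R_p}.$$

*Proof.* Put $r=|x^*+y-p|$ and $a=|x^*-p|+\langle u_p,y\rangle$. Then $r^2-a^2=|y|^2-\langle u_p,y\rangle^2\ge0$, so $r-a\ge(r^2-a^2)/(2R_p)$. Summing over $p$ gives the claim. □

### 3.2. Quadratic Circuits

**Definition 3.2.** A *quadratic circuit* of depth $h\ge1$ has layers $0,\dots,h$ of gates.

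- Layer 0 has two gates, both of value 1.
- Each later gate $g$ has a set of *terms*. These are distinct two-element subsets $\{a,b\}$ of the previous layer, each with a sign $s=\pm1$. The value of $g$ is $v_g=\sum s\,v_av_b$.
- Layer $h$ has three gates, of values $1,1,V$, where the *output* $V$ is nonzero.

The size $S$ is the number of gates plus the number of terms.

**Lemma 3.3.** *One can construct, in logarithmic space, a quadratic circuit whose output is positive exactly when:*

1. *a given straight-line program computes a positive integer;*
2. *a given Boolean circuit accepts its input; or*
3. *two given vertices of an $N$-vertex graph are within distance $2^{h-3}$. Here the depth is $h\ge3$ and the size is $O(N^3h)$.*

*In cases 2 and 3, each input bit or adjacency bit affects only signs in layer 1.*

### 3.3. From Circuits to Medians

For three coordinates $a,b,g$ and a sign $s$, the *gadget* $T_s(a,b,g)$ consists of the four points
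$$\sigma_ae_a+\sigma_be_b+\sigma_ge_g,\qquad \sigma\in\{\pm1\}^3,\quad\sigma_a\sigma_b\sigma_g=s.$$
Let $C_0$ be a sufficiently large absolute constant.

**Algorithm 1: Point Sets from a Circuit**

1. **Input:** a quadratic circuit of size $S$ and depth $h$, a multiple $m\ge C_0S^2$ of 4, and an integer $K\ge1$.
2. Prepend $h$ layers of two gates each. The layers are now $0,\dots,2h$. Give each gate in layers $1,\dots,h$ its only possible term, with sign $+$.
3. Give each gate a coordinate. For each term $(s,\{a,b\})$ of a gate $g$, create $T_s(a,b,g)$.
4. Create a *test gadget* on the three gates of the last layer.
5. Add gadgets on one gate and two fresh coordinates until every gate lies in exactly $D=2S$ gadgets.
6. Add gadgets on three fresh coordinates until there are $m$ points.
7. Let $A^+$ and $A^-$ be the resulting sets when the test gadget has sign $+$ and $-$. Let $q=K(e_a+e_b)$, where $a,b$ form layer 0.

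Padding gadgets have sign $+$. Before step 5, each gate lies in at most $S+3\le D$ gadgets. There are at most $3S$ gates, so at most $6S^2$ gadgets exist before step 6. Different gadgets have different supports, so all points are distinct.

**Lemma 3.4 (The median evaluates the circuit).** *Both $A^+$ and $A^-$ have median $0$ and cost $\sqrt3\,m$. The medians of $A^\pm\cup\{q\}$ have norm at most $6/m$. The difference*
$$\mathrm{med}(A^-\cup\{q\})-\mathrm{med}(A^+\cup\{q\})$$
*has the sign of $V$ and absolute value at least $G:=m^{-9\cdot4^h}$.*

### 3.4. Clustering Instance

Take $K=2m$. Let $P$ consist of two *halves*: the set $A^+\cup\{q\}$, and the set $A^-\cup\{q\}$ translated by $15m^2$ along a new coordinate. Then $P$ is standard, with $n=2m+2$ points and dimension at most $n$.

**Lemma 3.5.** *Let $\varepsilon\le n^{-10\cdot4^h}$.*

1. *For $k=3$, the set $P$ has $(n/3)$-center proximity and exactly one $(1+\varepsilon)$-approximate partition. The first half is one of its clusters if and only if $V>0$.*
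2. *For $k=2$, the set $P$ is $(n/3)$-perturbation resilient and has $(n/3)$-center proximity. Under any $(1+\varepsilon)$-approximate centers, the cost of the second half minus that of the first has the sign of $V$ and absolute value at least $G/2$.*

## 4. Round Complexity in the MPC Model

We first prove the lower bounds and then give the algorithm. Omitted proofs appear in Appendix B.

### 4.1. Lower Bounds

*Proof of Theorem 1.1.* Lemmas 3.3 and 3.5(1) give both hardness claims, since Algorithm 1 runs in logarithmic space. For a language in P, fix a Boolean circuit for each input length. Every coordinate of $P$ is then a constant or a function of one input bit. So $P$ is built in $O(1)$ rounds, and the answer is read from the partition in $O(1)$ rounds. Since $n=\mathrm{poly}(N)$, full scalability is preserved. □

*Proof of Theorem 1.2.* We call the supposed algorithm repeatedly, as in the diameter lower bound of Behnezhad et al. (2019). Given a graph on $N$ vertices, put
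$$m=4N^7,\qquad n=2m+2,\qquad h=\lfloor\log_4(\ell(n)/10)\rfloor .$$
Then $h\to\infty$, $h=\Theta(\log\ell)$ and $h=O(\log N)$. The local memory is $O(N^{7/8})$.

For every pair of vertices in parallel, build the circuit of Lemma 3.3(3) and its point set $P$. The condition $m\ge C_0S^2$ holds for large $N$. Run the supposed algorithm $O(\log N)$ times in parallel on each set.

By Lemma 3.5, each successful run reveals the sign of $V$ in $O(1)$ further rounds. In the second task this requires evaluating two costs to $O(\ell\log n)$ bits, and numbers of that length fit on a machine. Taking majorities, we obtain the $2^{h-3}$-th power of the graph with probability $1-1/\mathrm{poly}(N)$, in $o(h)$ rounds.

After $O(\log N/h)$ repetitions we have the transitive closure. This decides connectivity in $o(\log N)$ rounds with polynomial total space, contradicting Conjecture 2.2. □

### 4.2. Locating the Median

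In the algorithms below, $A$ is a subset of a standard $n$-point set and $x^*$ is a median of $A$. The local memory is $O(n^\delta)$ and the total space is polynomial.

**Lemma 4.1 (Localization).** *Suppose we are given $x_0$ and $\rho>0$, with $O(\log n)$ bits per number, such that $|x_0-x^*|\le\rho$. In $O(1)$ rounds one can compute $O(n^\delta)$ points such that, with probability at least $1/2$, one of them is within $O(\rho\, n^{-\delta/48})$ of $x^*$.*

### 4.3. Doubling the Precision

Suppose $A$ is not collinear and $x^*\notin A$. Let $p$ be a point of $A$ nearest to $x^*$. It may be extremely close to $x^*$, where $f_A$ has a very large Hessian. We therefore write $x=p+su$ with a scalar $s$ and a vector $u$.

Put $g=f_{A\setminus\{p\}}$ and $H=\nabla^2g(p+su)$. Consider the map $F$ and its Jacobian $J$:
$$F(u,s)=\Big(u+\nabla g(p+su),\ \tfrac12(|u|^2-1)\Big),\qquad J=\begin{pmatrix}I+sH&Hu\\u^\top&0\end{pmatrix}.$$
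The point $\xi^*=(u_p,|x^*-p|)$ is a root of $F$. Ulm's iteration updates an approximate root together with an approximate inverse Jacobian:
$$\xi_{t+1}=\xi_t-X_tF(\xi_t),\qquad X_{t+1}=2X_t-X_tJ(\xi_{t+1})X_t.\tag{1}$$
Write $J^*=J(\xi^*)$ and $e_t=\max(|\xi_t-\xi^*|,\ \|I-X_tJ^*\|)$. Let $\Gamma\ge2$ bound $|A|$, $d$ and all coordinates in absolute value.

**Lemma 4.2 (Convergence).** *For any such $A\subset\mathbb Z^d$, there is $\kappa=\Gamma^{O(1)}$ such that $\|(J^*)^{-1}\|\le\kappa$, and $e_t\le1/\kappa$ implies $e_{t+1}\le\kappa e_t^2$.*

**Lemma 4.3 (Initialization).** *Let $n\le\Gamma\le n^{O(1)}$. For every constant $C$ there is a constant $C'$ with the following property. Given $p$ and $x_0$ with $|x_0-x^*|\le\Gamma^{-C'}$, one can compute $(\xi_0,X_0)$ in $O(1)$ rounds so that $e_0\le\Gamma^{-C}$ with probability at least $1/2$.*

### 4.4. Final MPC k-Median Algorithm

We use the following result of CMZ (Theorem 3.6 and Lemmas 3.9–3.11 and 4.3–4.6 there). They state it for means. Its only use of the centers is in their Lemma 3.3, whose proof needs just the triangle inequality, so it also holds for medians.

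**Theorem 4.4 (CMZ).** *Let a standard set have $\alpha$-center proximity with $\alpha>6.1$. In $O(1)$ rounds and polynomial total space one can build a binary tree of subsets such that, with probability $1-1/\mathrm{poly}(n)$, every pruning is a partition and an optimal partition is a pruning. Given node weights of $O(n^{\delta/2})$ words each, a minimum-weight pruning with at most $k$ nodes can be found in $O(1)$ rounds. The local memory is $O(kn^\delta)$.*

Here a pruning is a set of nodes meeting each root-to-leaf path exactly once.

*Proof of Theorem 1.3.* It suffices to find, for every node $A$ of this tree in parallel, a center and an upper estimate of its cost that is at most $(1+n^{-\ell})\mathrm{med}(A)$. These estimates are the weights. Singletons have weight 0, and every other node has $\mathrm{med}(A)\ge1$. Fix $n\le\Gamma\le n^{O(1)}$.

Start from a ball of radius $\Gamma^2$ containing $A$. Apply Lemma 4.1 independently $O(\log n)$ times, and recurse on all returned points. After a constant number of levels there are polynomially many candidates. With high probability, one is within $\Gamma^{-C'}$ of $x^*$.

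For every candidate and every choice of $p\in A$, apply Lemma 4.3 independently $O(\log n)$ times. From each result, run (1) for $\log_2\ell+O(1)$ steps. Discard a run if an inversion fails, a number exceeds a suitable bound $\Gamma^{O(1)}$, $|u|\notin[1/2,2]$, or $p+su$ comes within $1/4$ of a point of $A\setminus\{p\}$. Evaluate $f_A$ at all final points $p+su$ and at all points of $A$, and keep the best.

If $A$ is collinear or $x^*\in A$, some point of $A$ is optimal. Otherwise, with high probability some run has the correct $p$ and $e_0\le1/(2\kappa\Gamma)$. We compute with $O(\ell\log n)$-bit numbers, so rounding adds at most $\beta=\Gamma^{-\ell-C''}$ to the error per step, for a constant $C''$ of our choice. By Lemma 4.2,
$$2\kappa e_{t+1}\le\max\big((2\kappa e_t)^2,\ 4\kappa\beta\big),\qquad\text{so}\qquad e_t\le\max\big(\Gamma^{-2^t},\,2\beta\big).$$
For large enough $\kappa$ this run is never discarded. Its final point is within $n^{-\ell-2}$ of $x^*$. This suffices because $f_A$ is $n$-Lipschitz.

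Each step of (1) consists of $O(1)$ sums, matrix products and entrywise operations, so it takes $O(1)$ rounds. □

## A. Missing Details of Section 3

### A.1. Proof of Lemma 3.3

In each intermediate layer, keep two dedicated gates of value 1 and two copies of every value still needed. We carry a value $v$ forward as $v\cdot1$, and compute $v\pm w$ as $v\cdot1\pm w\cdot1$. In sums and products we use the first copy of one operand and the second copy of the other. This keeps factors and terms distinct. In the last layer we replace the result $v$ by $2v-1$, which is nonzero and is positive exactly when $v$ is. This proves case 1.

For case 2, move all negations to the inputs. Store each input bit as a sign $s$ in layer 1, and compute its literals as $1\pm s\in\{0,2\}$. Replace OR by addition and AND by multiplication.

For case 3, layer 2 holds in the same way twice the adjacency matrix, with loops added. The next $h-3$ layers each square the matrix. The last layer outputs $2v-1$ for the required entry $v$. □

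### A.2. Proof of Lemma 3.4

Let $A$ be $A^+$ or $A^-$. All implied constants are absolute and independent of $C_0$.

**Step 1: the median is near the origin.** Every point of $A$ has norm $\sqrt3$, and every gadget sums to zero. So $A$ has median 0 and cost $\sqrt3m$. A gadget on $a,b,g$ contributes $4(z_a^2+z_b^2+z_g^2)$ to $\sum_p\langle p,z\rangle^2$, so this sum is at most $4D|z|^2$. Lemma 3.1 gives
$$f_A(z)-f_A(0)\ \ge\ \frac{(m-4D/3)|z|^2}{2(\sqrt3+|z|)}\ \ge\ \frac{m|z|^2}{3(\sqrt3+|z|)}.$$
Let $x$ be the median of $A\cup\{q\}$. Moving from 0 to $x$ saves at most $|x|$ on the point $q$. Hence $|x|\le6/m$, and $x$ is not an input point.

The median is unique, so it inherits the symmetries of the set. Negating two fresh coordinates of a padding gadget is a symmetry, so all fresh coordinates of $x$ vanish. Exchanging the two gates of a layer $t\le h$, together with their padding gadgets, is also a symmetry. So those two coordinates are equal.

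**Step 2: the optimality equations.** Put $R^2=3+|x|^2$ and $y=x/R^2$, so $|y|\le2/m$. Every $p\in A$ satisfies $|x-p|=R(1-2\langle p,y\rangle)^{1/2}$. The gradient vanishes at $x$, which means
$$\Lambda y=\sum_{p\in A}p\,\phi(\langle p,y\rangle)+\frac{Rq}{|q-x|},$$
where
$$\phi(t)=(1-2t)^{-1/2}=1+t+\tfrac32t^2+\cdots,\qquad \Lambda=R^3\sum_{p\in A\cup\{q\}}\frac1{|x-p|}=3m+O(1).$$

Expand the contribution of $T_s(a,b,g)$ to coordinate $g$. The monomial $y_a^iy_b^jy_g^l$ survives the sum over the four sign patterns only if $i,j,l+1$ all have the same parity. The contribution is therefore
$$4y_g\big(1+O(\zeta^2)\big)+12\,s\,y_ay_b\big(1+O(\zeta^2)\big),\qquad\zeta=\max(|y_a|,|y_b|,|y_g|).$$
Every gate lies in exactly $D$ gadgets. So one number, $\lambda=(\Lambda-4D)/12\in[m/5,m/3]$, serves for all gates $g$:
$$\lambda y_g=\sum_{T_s(a,b,g)}\Big(s\,y_ay_b+O\big(\zeta^2(|y_g|+|y_ay_b|)\big)\Big)+\frac{Rq_g}{12|q-x|}.\tag{2}$$
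The sum is over all gadgets containing $g$, including those of later gates. The last term vanishes outside layer 0.

**Step 3: later layers have little effect on earlier ones.** Let $Z_t$ be the maximum of $|y_g|$ over gates in layers at least $t$. For $t\ge1$, apply (2) to a gate attaining $Z_t$. Its gadgets involve only fresh coordinates and layers at least $t-1$. Thus $\lambda Z_t\le2DZ_{t-1}^2+O(D/m^2)Z_t$, and
$$Z_t\le\frac{4D}{\lambda}Z_{t-1}^2\le Z_{t-1}^2.\tag{3}$$

Now let $g$ lie in layer $t\ge1$. If a gadget at $g$ does not come from a term of $g$, its other two coordinates are fresh or lie in layers at least $t$. Their product is at most $Z_t^2\le Z_{t-1}^4$ in absolute value. Each error term in (2) is also $O(Z_{t-1}^4)$. Hence, for an absolute constant $C_1$,
$$\Big|\lambda y_g-\sum_{\text{terms of }g}s\,y_ay_b\Big|\le C_1DZ_{t-1}^4.\tag{4}$$

**Step 4: the prepended layers produce a tiny positive number.** For $t\le h$, let $\gamma_t$ be the common value of $y$ in layer $t$. By (3), $Z_t=|\gamma_t|$.

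In layer 0 we have $Rq_g/|q-x|\ge1.2$, and the sum in (2) is $O(D/m^2)$. So $\gamma_0\ge1/(12\lambda)\ge1/(4m)$. By (3) and (4),
$$\gamma_{t-1}^2/m\ \le\ \gamma_t\ \le\ \gamma_{t-1}^2\qquad(1\le t\le h).$$

Define scales $\mu_0=\gamma_h$ and $\mu_j=\mu_{j-1}^2/\lambda$. In the sequence $\gamma_0/m,\dots,\gamma_h/m,\mu_1/m,\dots,\mu_h/m$, each entry is at least the square of the previous one. Consequently
$$\mu_0\le(2/m)^{2^h},\qquad \mu_h\ge m^{-3\cdot4^h}.\tag{5}$$

**Step 5: the remaining layers follow the circuit.** Put $B_0=1$ and $B_j=4DB_{j-1}^2$, so $B_j\le(4D)^{2^j}$. Induction with (3) gives $Z_{h+j}\le B_j\mu_j\le\mu_0$. Also, $|v_g|\le B_j$ for gates in layer $h+j$.

Let $\eta_j$ be the maximum of $|y_g/\mu_j-v_g|$ in that layer, so $\eta_0=0$. Dividing (4) by $\mu_{j-1}^2$ gives
$$\eta_j\le2DB_{j-1}\eta_{j-1}+C_1DB_{j-1}^2\mu_0^2.$$
By induction, $\eta_j\le C_1B_j\mu_0^2$. With (5), this yields
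$$\eta_h\le C_1(16D/m^2)^{2^h}\le1/2.$$
The last three gates $a,b,c$ have the integer values $1,1,V$. So $y_ay_by_c$ has the sign of $V$ and absolute value at least $\mu_h^3/8$. This holds for both signs of the test gadget.

**Step 6: comparing costs.** Let $f^\pm=f_{A^\pm\cup\{q\}}$. These functions differ only in the test gadget. All nonconstant coefficients of
$$(1-2t)^{1/2}=1-t-\tfrac12t^2-\tfrac12t^3-\cdots$$
are negative. At either of the two medians $x$ we therefore have
$$f^-(x)-f^+(x)=-R\sum_{\sigma\in\{\pm1\}^3}\sigma_a\sigma_b\sigma_c\big(1-2(\sigma_ay_a+\sigma_by_b+\sigma_cy_c)\big)^{1/2}=R\,y_ay_by_c\,(24+E).$$
Here $E\ge0$, because only monomials odd in all three variables survive. This difference has the sign of $V$ and absolute value at least $\mu_h^3\ge G$.

If $V>0$, evaluating at the minimizer of $f^-$ gives $\min f^+\le\min f^--G$. If $V<0$, evaluating at the minimizer of $f^+$ gives $\min f^-\le\min f^+-G$. □

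### A.3. Proof of Lemma 3.5

Note that $|q|=2\sqrt2m$ and $m\ge n/3$. By Lemma 3.4, the 1-median cost of either half lies in
$$[\,\sqrt3m+|q|-1,\ \ \sqrt3m+|q|\,].$$
For both values of $k$ the optimum is at most $10m$. So a $(1+\varepsilon)$-approximation has additive error at most $G/4$. A cluster meeting both halves costs at least $15m^2$.

*The case $k=3$.* In a near-optimal partition, one half is a single cluster and the other contains at most two clusters. In the latter half, isolating $q$ costs $\sqrt3m$. Every other choice leaves $q$ with a gadget point and costs at least $|q|-\sqrt3>\sqrt3m+2$.

Only two partitions remain. Their costs are $\sqrt3m+\mathrm{med}(A^\pm\cup\{q\})$, and Lemma 3.4 separates them by $G$ in the stated direction.

It remains to check center proximity. Points of the undivided half are within $|q|+1$ of their center and at least $15m^2$ from the other centers. Gadget points of the divided half are at distance $\sqrt3$ from their center and at least $|q|-\sqrt3>\sqrt3m$ from the others. The isolated point is its own center. This gives $m$-center proximity.

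*The case $k=2$.* Perturb distances by factors in $[1,m]$. Using one of its gadget points as center, each half costs at most $m(2\sqrt3m+|q|+\sqrt3)\le7m^2$. Every other partition has a cluster meeting both halves and costs at least $15m^2$. This proves resilience. Center proximity follows as for the undivided half above.

With near-optimal centers, no center serves both halves, so each half is served by one center. Its cost then exceeds its 1-median cost by an amount in $[0,G/4]$. Lemma 3.4 completes the proof. □

## B. Missing Details of Section 4

### B.1. Proof of Lemma 4.1

Translate and scale so that $x_0=0$ and $\rho=1$. Let $\hat p=p/|p|$, with $\hat p=0$ if $p=0$. Put
$$w_p=\frac1{1+|p|},\qquad W=\sum_pw_p,\qquad c=-\sum_p\hat p,\qquad \psi_p(z)=\frac{|z-p|-|p|+\langle\hat p,z\rangle}{w_p}.$$
Then $f_A(z)=f_A(0)+\langle c,z\rangle+\sum_pw_p\psi_p(z)$. Sample $\nu=\lceil n^{\delta/4}\rceil$ points $p_i$ independently with probabilities $w_p/W$, and let
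$$\tilde f(z)=f_A(0)+\langle c,z\rangle+\frac W\nu\sum_i\psi_{p_i}(z).$$

**Uniform approximation.** The function $\psi_p$ depends only on $a=\langle\hat p,z\rangle$ and $b=|z|^2$. On the unit ball it is bounded and Hölder continuous with exponent $1/2$ in $(a,b)$, with absolute constants. For $|p|\le2$, this follows from $|z-p|=(b-2|p|a+|p|^2)^{1/2}$. For $|p|>2$, we have
$$\psi_p=\frac{(1+|p|)(b-a^2)}{|z-p|+|p|-a},$$
where the denominator is at least $2(|p|-1)$ and is $O(1)$-Lipschitz in $(a,b)$.

Fix the sample. The set $\{\nu^{-1/2}(\langle\hat p_i,z\rangle)_i:|z|\le1\}$ has Gaussian width at most 1. By Sudakov's inequality (Vershynin, 2018, §7.4), such a set is covered by $\exp(O(\eta^{-2}))$ balls of radius $\eta$. Also rounding $|z|^2$ to multiples of $\eta$ divides the unit ball into $\exp(O(\eta^{-2}))$ classes. Within a class, the values $\psi_{p_i}(z)$ differ by $O(\sqrt\eta)$ on average over $i$.

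By Hoeffding's inequality and a union bound over the classes, the Rademacher average is $O(\sqrt\eta+1/(\eta\sqrt\nu))$. Take $\eta=\nu^{-1/3}$. Symmetrization and Markov's inequality now show that, with probability at least $3/4$,
$$\sup_{|z|\le1}|\tilde f(z)-f_A(z)|\le\theta W,\qquad\theta=\Theta(\nu^{-1/6}).$$

**The near-minimizers lie close to a line.** Let $Q$ be the set of points of the unit ball where $\tilde f$ is within $2\theta W$ of its minimum on that ball. Then $x^*\in Q$, and $f_A\le f_A(x^*)+4\theta W$ on $Q$.

The matrix $M=\sum_pw_pu_pu_p^\top/W$ is positive semidefinite with trace at most 1. Thus its second eigenvalue is at most $1/2$. Let $v$ be a top eigenvector. For $z\in Q$ and $y=z-x^*$, Lemma 3.1 with $R_p=1/w_p$ gives
$$4\theta W\ \ge\ \tfrac W2\,y^\top(I-M)y\ \ge\ \tfrac W4\,\mathrm{dist}(y,\mathbb Rv)^2.$$
So $Q$ lies within $4\sqrt\theta$ of a line.

**Computing a net.** Let $U$ be the span of $c$ and the samples, and let $z_U$ be the projection of $z$ onto $U$. For each sample and $|z|\le1$,
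$$|z-p_i|-|z_U-p_i|\ge w_{p_i}|z-z_U|^2/2 .$$
Hence $\tilde f(z)\ge\tilde f(z_U)+W|z-z_U|^2/2$. It follows that $x^*_U\in Q$ and $|x^*-x^*_U|\le2\sqrt\theta$.

Output a maximal $10\sqrt\theta$-separated subset of $Q\cap U$. It has $O(\theta^{-1/2})$ points, because their projections on the line are at least $6\sqrt\theta$ apart. One of them is within $12\sqrt\theta=O(n^{-\delta/48})$ of $x^*$.

We round $c$, $W$ and the sampling probabilities to $O(\log n)$ bits. As $W\ge n^{-O(1)}$, this affects only constants and a negligible part of the success probability. One machine receives $W$ and the Gram matrix of $c,p_1,\dots,p_\nu$, which determine $\tilde f-f_A(0)$ on $U$. It expresses the net points, up to inverse-polynomial error, as combinations of these vectors. Coefficients of $O(\nu\log n)$ bits suffice, so everything fits in its memory. The combinations are evaluated and rounded to $O(\log n)$ bits per coordinate in $O(1)$ rounds. □

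### B.2. Proof of Lemma 4.2

Three non-collinear integer points span a triangle of area at least $1/2$. So every line is at distance $\Gamma^{-O(1)}$ or more from some point of $A$. The median lies in the convex hull of $A$. Applying this to lines through $x^*$ gives
$$\sum_{p'\in A}\big(1-\langle u_{p'},v\rangle^2\big)\ge\Gamma^{-O(1)}\quad\text{for every unit vector }v.\tag{6}$$

At $\xi^*$ we have $u=u_p$ and
$$H=\sum_{p'\ne p}\frac{I-u_{p'}u_{p'}^\top}{|x^*-p'|}.$$
For $v=u_p$, the term of $p$ in (6) vanishes. Hence $u^\top Hu\ge\Gamma^{-O(1)}$.

All points other than $p$ are at distance at least $1/2$ from $x^*$. Thus the first three derivatives of $g$ have norm at most $\Gamma^{O(1)}$ within distance $1/4$ of $x^*$. In particular, $J$ is $\Gamma^{O(1)}$-Lipschitz within distance $\Gamma^{-O(1)}$ of $\xi^*$.

The block $I+sH$ of $J^*$ is at least $I$. Its Schur complement has absolute value
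$$u^\top(I+sH)^{-1}Hu\ \ge\ \frac{u^\top Hu}{1+s\|H\|}\ \ge\ \Gamma^{-O(1)}.$$
Block inversion gives $\|(J^*)^{-1}\|\le\Gamma^{O(1)}$.

If $e_t\le1$, then $\|X_t\|\le2\|(J^*)^{-1}\|$. From (1),
$$\xi_{t+1}-\xi^*=(I-X_tJ^*)(\xi_t-\xi^*)-X_t\big(F(\xi_t)-J^*(\xi_t-\xi^*)\big),$$
$$I-X_{t+1}J^*=(I-X_tJ^*)^2+X_t\big(J(\xi_{t+1})-J^*\big)X_tJ^*.$$
For $e_t\le\Gamma^{-O(1)}$ small enough, the first expression has norm at most $\Gamma^{O(1)}e_t^2$. Substituting this bound into the second gives a bound of the same form. □

### B.3. Proof of Lemma 4.3

Set $u_0=-\nabla g(x_0)$, $s_0=|x_0-p|$ and $H_0=\nabla^2g(x_0)$. These differ from their values at $x^*$ by at most $\Gamma^{O(1)}|x_0-x^*|$. Take $\xi_0=(u_0,s_0)$. By the block inversion in B.2, it remains to approximate $(I+s_0H_0)^{-1}$ to any prescribed inverse-polynomial accuracy.

Let $\omega=s_0\sum_{p'\neq p}|x_0-p'|^{-1}$. Draw $p'\ne p$ with probability proportional to $|x_0-p'|^{-1}$, and let $v$ be the unit vector from $p'$ to $x_0$. Then
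$$I+s_0H_0=(1+\omega)(I-M),\qquad M=\tfrac{\omega}{1+\omega}\,\mathbb E[vv^\top],$$
and $\|(I-M)^{-1}\|\le1+\omega\le\Gamma^{O(1)}$.

Estimate $M$ by an average $YY^\top$ of $\nu=\lceil n^{\delta/4}\rceil$ independent samples, where $Y$ has $\nu$ columns. The error $\Delta=M-YY^\top$ has expected squared Frobenius norm at most $1/\nu$. So $\|\Delta\|\le2/\sqrt\nu$ with probability at least $3/4$.

For a large constant $j$, let $T=I+\Delta+\dots+\Delta^j$. Then $T^{-1}-YY^\top$ differs from $I-M$ by $O(\|\Delta\|^{j+1})$, so its inverse is accurate enough. By the Woodbury identity, this inverse is
$$T+TY(I-Y^\top TY)^{-1}Y^\top T.$$
Computing it takes $O(1)$ matrix products and one $\nu\times\nu$ inversion on a single machine. The small inverse equals $I+Y^\top(T^{-1}-YY^\top)^{-1}Y$ and has polynomial norm. Thus $O(\log n)$ bits per entry suffice throughout. □

## C. Exact Comparison of Fermat–Weber Costs

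*Proof of Theorem 1.4.* Hardness follows from Lemmas 3.3(1) and 3.4 with $K=1$.

For the converse we combine quadratic convergence with a root bound, as in the treatment of sums of square roots in Allender et al. (2009). Let the input sets $A,A'$ have total bit length $L$. The number $\mathrm{med}(A)$ is the value of $\sum_pr_p$ in every real solution of
$$r_p\ge0,\qquad r_p^2=|x-p|^2,\qquad r_pu_p=x-p,\qquad|u_p|^2\le1,\qquad\sum_pu_p=0.$$
So $\mathrm{med}(A)-\mathrm{med}(A')$ is the unique solution of a polynomial-size existential formula of degree two.

Such a formula has a quantifier-free equivalent whose integer polynomials have coefficients of $2^{\mathrm{poly}(L)}$ bits (Basu et al., 1996). The unique solution must be a root of a nonzero polynomial among these. It is therefore zero or at least $2^{-2^{\mathrm{poly}(L)}}$ in absolute value. It suffices to approximate both costs within a fifth of this bound.

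Take $\Gamma=2^{O(L)}$. As before, the best input point is optimal unless $A$ is non-collinear and $x^*\notin A$. In that case, the ellipsoid method finds $x_0$ with $f_A(x_0)\le\mathrm{med}(A)+\Gamma^{-C}$ in polynomial time, for any constant $C$ (Chandrasekaran & Tamir, 1990). Lemma 3.1 and (6) give $|x_0-x^*|^2\le\Gamma^{O(1)-C}$. Form $\xi_0$ and an approximate Jacobian as in B.3, and invert it by Gaussian elimination. For large $C$ and the correct $p$, this gives $e_0\le1/(2\kappa\Gamma)$.

Now try every $p\in A$, run (1) for polynomially many steps, and discard runs as in Section 4.4. Evaluate the final cost as $|s||u|+g(p+su)$, and take the minimum over all remaining runs and all input points. By Lemma 4.2, this has the required accuracy.

Every nonzero square root used has its argument in $[1/16,\Gamma^{O(1)}]$. Newton's method therefore computes it to doubly exponential accuracy with polynomially many arithmetic operations. The whole computation uses polynomially many rational operations and comparisons, so it runs in polynomial time with a PosSLP oracle. □
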